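\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BV}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\e}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\He}{{\rm He}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{{\bf 1}}
\newcommand{\vertk}{\stackrel{\cal D}{\longrightarrow}}

\begin{document}

\title{\bf On tests of fit based on residuals when the number of parameters is proportional to the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\footnotetext{{\em Mathematics Subject Classification.} Primary 62G30, 60F17. Secondary 62G10, 62J05.}

\begin{abstract}
We derive the limit behaviour of the empirical process of least squares residuals when the number of regressors may be proportional to the sample size. We assume that the leverages stay away from one and that the errors have a smooth density with sufficiently fast polynomial decay. The limit need not be Gaussian. For designs with an intercept whose hat matrix is entrywise close to a multiple of the identity, it is Gaussian with an explicit covariance. For normal errors, we characterize the designs under which this process and the empirical moment generating function process keep their one-sample limits.
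\end{abstract}

\section{Introduction}\label{intro}
Many tests of normality compare an empirical transform of standardized data with its normal counterpart; see \cite{ebner} for a review. Their limit theory rests on the fact that estimating the parameters moves each observation only slightly. In this way Henze and Koch \cite{hk} treat the moment generating function test of \cite{zghoul} (see \cite{hj} for the multivariate case). The same fact underlies the general results of \cite{durbin}, \cite{dewet}, \cite{cuparic} and \cite{brueck}. In applications, however, the data are often residuals from a linear model with many parameters, and then the perturbation is not small. This paper gives the limit theory for that situation.

Consider the model
\[
(X_1,\ldots,X_n)^\top = D\vartheta + \sigma (\eps_1,\ldots,\eps_n)^\top ,
\]
where $D$ is a deterministic $n\times p$ matrix of rank $p=p_n$, the parameters $\vartheta\in\RR^p$ and $\sigma>0$ are unknown, and the errors $\eps_k$ are independent and identically distributed (i.i.d.) with mean $0$ and variance $1$. Let $H=(h_{jk})=D(D^\top D)^{-1}D^\top$. Dividing the $j$th least squares residual by its standard deviation gives
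\[
R_j=\sum_{k=1}^n a_{jk}\eps_k, \qquad A=(a_{jk})=\bigg(\frac{\one\{j=k\}-h_{jk}}{\sqrt{1-h_{jj}}}\bigg).
\]
The scaled residuals
\[
Y_{n,j}=\frac{R_j-\overline R_n}{S_n},\qquad \overline R_n=\frac1n\sum_{j=1}^nR_j,\qquad S_n^2=\frac1n\sum_{j=1}^n(R_j-\overline R_n)^2,
\]
can be computed from the data. We study their empirical distribution function $\widehat F_n$ and weighted $L^2$-statistics such as
\[
T_{n,\beta}=n\int_{\RR}\big(M_n(t)-\e^{t^2/2}\big)^2\e^{-\beta t^2}\,\dd t,\qquad M_n(t)=\frac1n\sum_{j=1}^n\e^{tY_{n,j}} .
\]
If $D$ is a single column of ones, $T_{n,\beta}$ is the statistic of \cite{zghoul} and \cite{hk}.

For fixed $p$, the theory of $\widehat F_n$ is classical (\cite{pierce}, \cite{loynes}). The results of \cite{portnoy} and \cite{mammen} concern M-estimators with $p\to\infty$ and $p/n\to0$, and they exhibit a bias that matters once $p^2$ is of order $n$. For least squares with an intercept, \cite{chenlock} shows that the one-sample theory persists if $p^3\log^2p/n\to0$, under weaker conditions on the errors and the design than ours. For $p$ of order $n$, we know of results for normal errors in designs with many small blocks \cite{meester}, and for the sums of second and fourth powers of the residuals \cite{bai}. Functions of correlated Gaussian variables are treated in \cite{bardet} and \cite{delattre}. To our knowledge, no functional limit theorem is available for general designs and non-normal errors if $p$ is of order $n$. The usual devices, based on entropy \cite{vdvw} or on stability \cite{chen}, need a consistent fit, whereas here $R_j-\eps_j$ does not tend to zero.

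We work under the following conditions.
\begin{enumerate}
\item[(A)] There is $\delta>0$ such that $\max_jh_{jj}\le1-\delta$ for each $n$.
\item[(B)] The errors have a four times continuously differentiable density $q$ with $|q^{(r)}(x)|\le K(1+|x|)^{-11}$ for $x\in\RR$ and $r=0,\ldots,4$.
\end{enumerate}
Condition (B) covers the normal, logistic and Gumbel laws, finite normal mixtures, and Student laws with at least ten degrees of freedom. We call a sequence of designs {\em regular with ratio} $\gamma\in[0,1)$ if the column space of $D$ contains the vector $\one$ of ones, and
\[
\max_j|h_{jj}-\gamma|\to0,\qquad \max_{j\ne k}|h_{jk}|\to0 .
\]
Then $p/n\to\gamma$. An intercept together with i.i.d. normal regressors gives such a sequence almost surely if $p/n\to\gamma$.

Our main result is that, under (A) and (B) and with no further restriction on $p$, the process $\sqrt n(\widehat F_n-\overline F_n)$ is tight, where $\overline F_n(x)=n^{-1}\sum_j\PP(R_j\le x)$. Asymptotically, it is the sum of a linear form in the errors and an independent Gaussian process. For regular designs the limit is Gaussian, and we find its covariance. The key is an inequality for non-smooth functions of the residuals whose constant depends on neither $n$ nor $p$. For normal errors, (A) and $\beta>2$, we also show that the limit process of \cite{hk} is retained if and only if $\sum_{j\ne k}h_{jk}^4=o(n)$.

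Section \ref{secproc} contains the results for general errors. Section \ref{secnull} deals with normal errors, and Section \ref{secalt} with the power of $T_{n,\beta}$. The longer proofs occupy Sections \ref{secineq} to \ref{seccov}, and Section \ref{secrem} collects remarks and open problems.

\section{The limit distribution of the residual empirical process}\label{secproc}
Limits refer to $n\to\infty$. The letter $C$ denotes constants that depend on neither $n$ nor the design. We write $|\cdot|$ for the Euclidean norm and $\|B\|$ for the operator norm of a matrix $B$. By (A),
\begin{equation}\label{props}
\sum_ka_{jk}^2=1,\qquad a_{jj}\ge\sqrt\delta,\qquad \|A\|^2\le1/\delta .
\end{equation}
Let $\nu$ be the standard Cauchy distribution, and let $\|f\|_{\nu,r}$ be the norm of $L^r(\nu)$. For a random variable $G$, put $\|G\|_r=(\BE|G|^r)^{1/r}$.

\begin{theo}\label{ineq}
Under {\rm (A)} and {\rm (B)}, there is a constant $C$, depending only on $\delta$ and $K$, with the following properties.
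\begin{enumerate}
\item[a)] For all $f_1,\ldots,f_n\in L^2(\nu)$,
\[
\BV\Big(\sum_{j=1}^nf_j(R_j)\Big)\le C\sum_{j=1}^n\|f_j\|_{\nu,2}^2 .
\]
\item[b)] For each Borel set $I$ and each $z\in(0,1]$,
\[
\PP\Big(\Big|\sum_{j=1}^n\big(\one\{R_j\in I\}-\PP(R_j\in I)\big)\Big|>z\sqrt n\Big)\le \frac C{z^{4}}\Big(\nu(I)^2+\frac{\nu(I)}n\Big).
\]
\end{enumerate}
\end{theo}

These bounds have the same form as for independent observations. They are proved in Section \ref{secineq}, along with the following simpler bound for smooth functions.

\begin{lemm}\label{smooth}
Let $\zeta_1,\ldots,\zeta_n$ be i.i.d. centred random vectors in $\RR^d$, $d\le2$, with $\BE|\zeta_1|^8\le K_0$. Let $B=(b_{jk})$ be a matrix with $n$ columns and $\|B\|\le K_0$, and put $V_j=\sum_kb_{jk}\zeta_k$. Suppose that $g_j\in C^2(\RR^d)$ has first and second partial derivatives bounded in modulus by $w_j(1+|v|^2)$. Then $\BV\big(\sum_jg_j(V_j)\big)\le C\sum_jw_j^2$, where $C$ depends only on $K_0$.
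\end{lemm}

For a centred square integrable random variable $G$, let
\[
L(G)=\sum_{k=1}^n\BE[G\eps_k]\,\eps_k,\qquad
\Delta(G)=\Big|\BE\e^{\ii G}-\e^{-\BV(G-L(G))/2}\,\BE\e^{\ii L(G)}\Big| .
\]
Thus $\Delta(G)$ compares $G$ with its linear regression on the errors plus independent normal noise. Since $L$ is an orthogonal projection,
\begin{equation}\label{cont}
|\Delta(G)-\Delta(G')|\le3\|G-G'\|_2 .
\end{equation}
The next lemma is proved in Section \ref{secnormal}.

\begin{lemm}\label{clt}
Suppose that $\BE\eps_1^8<\infty$. Let $B=B_n$ have $n$ columns, at most $2n$ rows and bounded norm, and put $V_j=\sum_kb_{jk}\eps_k$. Let $f_j=f_{n,j}\in C^3(\RR)$ have uniformly bounded derivatives of orders one to three, and put $G=n^{-1/2}\sum_j(f_j(V_j)-\BE f_j(V_j))$. Then $\Delta(G)\to0$, and, uniformly in $k$,
\begin{equation}\label{coef}
\BE[G\eps_k]=\frac1{\sqrt n}\sum_jb_{jk}\,\BE f_j'(V_j)+O(n^{-1/2}).
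\end{equation}
\end{lemm}

Let ${\cal F}$ be the linear span of $L^2(\nu)$ and the functions $y$ and $y^2$, and put
\[
G_n(f)=\frac1{\sqrt n}\sum_{j=1}^n\big(f(R_j)-\BE f(R_j)\big),\qquad f\in{\cal F}.
\]
Writing $\overline q_n$ for the density of $\overline F_n$, define
\[
Z_n(x)=G_n(f_{n,x}),\qquad f_{n,x}(y)=\one\{y\le x\}+\overline q_n(x)\Big(y+\frac{xy^2}2\Big).
\]

\begin{theo}\label{main}
Assume {\rm (A)} and {\rm (B)}.
\begin{enumerate}
\item[a)] We have $\sup_x|\sqrt n(\widehat F_n(x)-\overline F_n(x))-Z_n(x)|=o_\PP(1)$. The sequence $(Z_n)$ is tight in the Skorokhod space on $[-\infty,\infty]$, and its limit points have continuous paths.
\item[b)] Put $L_n(x)=L(Z_n(x))$. Let $\Gamma_n$ be a centred Gaussian process that is independent of the errors and has the covariance of $Z_n-L_n$. Along each subsequence, the finite-dimensional distributions of $Z_n$ and of $L_n+\Gamma_n$ have the same limits.
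\item[c)] All limit points of $(Z_n)$ are centred Gaussian if the errors are normal, or if $\max_k|\BE[Z_n(x)\eps_k]|\to0$ for each $x$. The latter condition holds if $\max_jh_{jj}\to0$.
\end{enumerate}
\end{theo}

{\sc Proof.} a) Put $U_j=R_j-a_{jj}\eps_j$, which is independent of $\eps_j$, and let $q_j(y)=a_{jj}^{-1}q(y/a_{jj})$. By (B) and (\ref{props}),
\begin{equation}\label{dens}
|q_j^{(r)}(y-u)|\le C\,\frac{1+u^2}{1+y^2},\qquad r=0,1,2 .
\end{equation}
Since $R_j$ has the density $\BE q_j(\cdot-U_j)$, both $\overline q_n(y)$ and $|\overline q_n'(y)|$ are at most $C/(1+y^2)$.

Let $Z_n^0(x)=G_n(\one\{\cdot\le x\})$. For each $l$ with $2^l\le n$, divide $\RR$ into $2^l$ intervals of equal $\nu$-measure. By Theorem \ref{ineq} b), the probability that $Z_n^0$ has an increment of modulus larger than $2^{-l/8}$ over one of them is at most $C2^{-l/2}$. Outside an event of probability $C2^{-l_0/2}$, this happens for no $l\ge l_0$. On the finest intervals, monotonicity and the bound on $\overline q_n$ then show that $Z_n^0$ oscillates by at most $Cn^{-1/8}$. Chaining gives
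\[
\sup\big\{|Z_n^0(y)-Z_n^0(x)|:x\le y,\ \nu((x,y])\le2^{-l_0}\big\}\le C\big(2^{-l_0/8}+n^{-1/8}\big)
\]
outside that event. Hence $Z_n^0$ is asymptotically equicontinuous with respect to $\nu$.

By Lemma \ref{smooth}, $G_n(y)$ and $G_n(y^2)$ are $O_\PP(1)$. Moreover, $\sqrt n\,\overline R_n=G_n(y)$ and $\sqrt n(S_n-1)=G_n(y^2)/2+o_\PP(1)$. With $x_n=\overline R_n+S_nx$, we have
\[
\sqrt n\big(\widehat F_n(x)-\overline F_n(x)\big)=Z_n^0(x_n)+\sqrt n\big(\overline F_n(x_n)-\overline F_n(x)\big).
\]
The $\nu$-measure of the interval between $x$ and $x_n$ is $o_\PP(1)$ uniformly in $x$, so $x_n$ may be replaced by $x$ in the first term. By the bound on $\overline q_n'$, the second term is $\sqrt n\,\overline q_n(x)(x_n-x)+O_\PP(n^{-1/2})$ uniformly in $x$. This proves the expansion. Tightness follows because the functions $\overline q_n(x)$ and $x\overline q_n(x)$ are bounded and equicontinuous on $[-\infty,\infty]$.

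b) We claim that, for $f\in{\cal F}$ and $\eta>0$, there is a function $f^\eta$ with bounded derivatives of orders one to three such that
\begin{equation}\label{approx}
\sup_n\|G_n(f-f^\eta)\|_2\le\eta .
\end{equation}
For $f\in L^2(\nu)$, this follows from Theorem \ref{ineq} a) and the density of $C_c^\infty$ in $L^2(\nu)$. For $f(y)=y$ it is trivial. For $f(y)=y^2$, take $y^2\chi(y/M)$, where $\chi\in C_c^\infty$ equals $1$ near $0$, and apply Lemma \ref{smooth} to the difference, with $w_j=C/M$.

By (\ref{cont}), (\ref{approx}) and Lemma \ref{clt}, $\Delta(G_n(f_n))\to0$ whenever $(f_n)$ is a bounded sequence in a finite-dimensional subspace of ${\cal F}$. Taking linear combinations of $f_{n,x_1},\ldots,f_{n,x_m}$ gives b).

c) Under either condition, $L_n$ is exactly or (by Lindeberg's theorem) asymptotically Gaussian. If $\max_jh_{jj}\to0$, then $\sum_j|a_{jk}|\le1+(nh_{kk}/\delta)^{1/2}=o(\sqrt n)$ uniformly in $k$. The last assertion now follows from (\ref{coef}) and (\ref{approx}).

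\vskip.5cm

To describe the limit for regular designs, put
\[
\alpha=\sqrt{1-\gamma},\qquad \lambda=\frac1\alpha-2\alpha,\qquad R=\alpha\eps_1+\sqrt\gamma\,N,
\]
where $N$ is standard normal and independent of $\eps_1$. Let $q_\gamma$ be the density of $R$. For $f\in{\cal F}$, define
\[
m_r=\frac{\dd^r}{\dd u^r}\BE f(R+u)\Big|_{u=0}\quad(r=1,2),\qquad m_*=\frac{\dd}{\dd u}\BE[\eps_1f(R+u)]\Big|_{u=0},
\]
and consider the quadratic form
\begin{align}
V(f)={}&\BV\Big(f(R)-\alpha m_1\eps_1+\frac{\gamma m_2}2\,\eps_1^2\Big)\nonumber\\
&+\gamma\Big((m_*+\lambda m_2)^2-m_1^2-\frac{\lambda^2+\gamma}2\,m_2^2\Big).\label{vform}
\end{align}

\begin{theo}\label{regular}
Assume {\rm (B)}, and let the designs be regular with ratio $\gamma\in[0,1)$. Then $G_n(f)\vertk{\rm N}(0,V(f))$ for each $f\in{\cal F}$. Moreover,
\[
\sqrt n\big(\widehat F_n-\overline F_n\big)\vertk Z,
\]
where $Z$ is a continuous centred Gaussian process. Its covariance is given by $\BV\big(\sum_lc_lZ(x_l)\big)=V\big(\sum_lc_lf_{x_l}\big)$, with $f_x(y)=\one\{y\le x\}+q_\gamma(x)(y+xy^2/2)$.
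\end{theo}

{\sc Proof.} Condition (A) holds for large $n$. By Lindeberg's theorem, the law of $U_j$ tends to ${\rm N}(0,\gamma)$ uniformly in $j$. Hence $\overline q_n\to q_\gamma$ pointwise, and $\BE f'(R_j)\to\BE f'(R)$ uniformly in $j$ if $f'$ is bounded and continuous. Since $(I-H)\one=0$, we have $A^\top\one=(I-H)w$, where $w_j=(1-h_{jj})^{-1/2}-\alpha^{-1}$. Therefore
\begin{equation}\label{colsum}
|A^\top\one|=o(\sqrt n).
\end{equation}
Now (\ref{coef}) and (\ref{approx}) give $\max_k|\BE[G_n(f)\eps_k]|\to0$ for each $f\in{\cal F}$. In view of Theorem \ref{main} and its proof, it remains to show that
\begin{equation}\label{varlim}
\BV(G_n(f))\to V(f),\qquad f\in{\cal F}.
\end{equation}
This is done in Section \ref{seccov}.

\vskip.5cm

For $\gamma=0$, formula (\ref{vform}) reduces to the classical variance $\BV(f(\eps_1)-m_1\eps_1)$. The centring in Theorem \ref{regular} is $\overline F_n$, and we do not claim that it can be replaced by its limit.

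\section{The limit null distribution of $T_{n,\beta}$}\label{secnull}
In this section the errors are normal. Each $R_j$ is then standard normal, so that $\overline F_n$ is the standard normal distribution function $\Phi$. Let $\He_0,\He_1,\ldots$ be the orthonormal Hermite polynomials, and put
\[
(\rho_{jl})=AA^\top,\qquad \tau_{n,m}=\frac1n\sum_{j,l=1}^n\rho_{jl}^m .
\]
Mehler's formula gives $\BE[\He_m(R_j)\He_r(R_l)]=\one\{m=r\}\rho_{jl}^m$. The Schur product with a correlation matrix does not increase the operator norm. Hence $0\le\tau_{n,m}\le1/\delta$ for $m\ge1$, and we obtain the Gebelein-type inequality
\begin{equation}\label{gebelein}
\BE\|G_n(f)\|^2\le\delta^{-1}\,\BE\|f(N)\|^2
\end{equation}
for functions $f$ with values in a separable Hilbert space ${\cal H}$. Since the $\tau_{n,m}$ are bounded, the convergence assumed below always holds along subsequences.

\begin{theo}\label{null}
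Assume {\rm (A)}, normal errors, and $\tau_{n,m}\to\tau_m$ for each $m\ge3$. Let $f:\RR\to{\cal H}$ be continuously differentiable, with $\BE f(N)=0$, $\BE\|f(N)\|^2<\infty$ and
\[
\BE\Big[(1+|N|)\sup_{|a|,|b|\le\eta}\|f'(a+(1+b)N)\|\Big]<\infty
\]
for some $\eta>0$. Put $f_m=\BE[f(N)\He_m(N)]$. With i.i.d. standard normal variables $N_m$, we then have
\[
W_n:=\frac1{\sqrt n}\sum_{j=1}^nf(Y_{n,j})\ \vertk\ W:=\sum_{m\ge3}\sqrt{\tau_m}\,N_mf_m\qquad\textrm{in }{\cal H}.
\]
\end{theo}

{\sc Proof.} Write $Y_{n,j}=a_n+(1+b_n)R_j$. Then $\sqrt n\,a_n=-G_n(\He_1)+o_\PP(1)$ and $\sqrt n\,b_n=-G_n(\He_2)/\sqrt2+o_\PP(1)$. Moreover,
\[
f(Y_{n,j})-f(R_j)=(a_n+b_nR_j)\int_0^1f'\big(\theta a_n+(1+\theta b_n)R_j\big)\,\dd\theta .
\]
By dominated convergence, replacing the integral by $f'(R_j)$ changes $W_n$ by $o_\PP(1)$. Truncation and (\ref{gebelein}) show that the averages of $f'(R_j)$ and $R_jf'(R_j)$ converge in probability to $\BE f'(N)=f_1$ and $\BE[Nf'(N)]=\sqrt2f_2$. Thus
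\[
W_n=\sum_{m\ge3}G_n(\He_m)f_m+o_\PP(1).
\]
By (\ref{gebelein}), the tails of this series are small uniformly in $n$. Approximating $\He_m$ by functions from $C_c^\infty$ and using (\ref{gebelein}), (\ref{cont}) and Lemma \ref{clt}, we see that finitely many of the $G_n(\He_m)$ are jointly asymptotically normal. They are uncorrelated and have variances $\tau_{n,m}$, which proves the assertion.

\vskip.5cm

For normal errors, such finite-dimensional limits can also be obtained by Wiener chaos methods; see \cite{bardet}.

To treat $T_{n,\beta}$, take ${\cal H}=L^2(\RR,\e^{-\beta t^2}\dd t)$ and $f(x)(t)=\e^{tx}-\e^{t^2/2}$, so that $T_{n,\beta}=\|W_n\|^2$. Since $\|f(x)\|^2+\|f'(x)\|^2\le C(1+x^2)\e^{x^2/\beta}$, the conditions of Theorem \ref{null} hold for $\beta>2$. Here $f_m(t)=\e^{t^2/2}t^m/\sqrt{m!}$. Consequently $T_{n,\beta}\vertk\|W\|^2$, where $W$ has the covariance kernel
\begin{equation}\label{kernel}
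\e^{(s^2+t^2)/2}\sum_{m\ge3}\tau_m\frac{(st)^m}{m!}.
\end{equation}
The kernel of \cite{hk} is the case in which every $\tau_m$ equals $1$.

\begin{coro}\label{iff}
Assume {\rm (A)}, normal errors and $\beta>2$. The following are equivalent.
\begin{enumerate}
\item[a)] $\sum_{j\ne k}h_{jk}^4=o(n)$.
\item[b)] The process $\sqrt n(M_n(t)-\e^{t^2/2})$ converges in distribution in ${\cal H}$ to the same limit as in the one-sample problem.
\item[c)] The process $\sqrt n(\widehat F_n-\Phi)$ converges in distribution to the same limit as in the one-sample problem {\rm (}see {\rm \cite{kkw})}.
\end{enumerate}
\end{coro}

{\sc Proof.} For $j\ne l$ we have $|h_{jl}|\le|\rho_{jl}|\le|h_{jl}|/\delta$. So a) means that $\tau_{n,4}\to1$. For $m\ge3$, the Cauchy--Schwarz inequality gives $|\tau_{n,m}-1|^2\le\tau_{n,2}(\tau_{n,4}-1)$. Hence a) holds if and only if $\tau_{n,m}\to1$ for all $m\ge3$.

Pass to a subsequence along which all $\tau_{n,m}$ converge. The kernel (\ref{kernel}) determines the $\tau_m$, which shows that a) and b) are equivalent. By Theorem \ref{main}, the process in c) has a Gaussian limit with covariance
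\[
\varphi(x)\varphi(y)\sum_{m\ge3}\frac{\tau_m}m\,\He_{m-1}(x)\He_{m-1}(y),
\]
where $\varphi=\Phi'$. By orthogonality, this function also determines the $\tau_m$.

\vskip.5cm

Condition a) holds whenever $p/n\to0$, because $\sum_{j,k}h_{jk}^2=p$. It also holds for regular designs with any ratio $\gamma<1$. In these cases the one-sample critical values of the Kolmogorov--Smirnov, Cram\'er--von Mises and moment generating function tests remain asymptotically valid. The condition fails in a one-way layout with groups of fixed size $r\ge2$, where $\tau_m=1+(-1)^m(r-1)^{1-m}$.

\section{Contiguous alternatives and consistency}\label{secalt}
As in \cite{hk}, let the errors have the density $\varphi(1+g/\sqrt n)$, where $g$ is bounded and $\BE g(N)=0$. Put $g_m=\BE[g(N)\He_m(N)]$ and $\mu_{n,m}=n^{-1}\sum_{j,k}a_{jk}^m$.

\begin{theo}\label{local}
Let the design and $f$ be as in Theorem \ref{null}, and suppose that $\mu_{n,m}\to\mu_m$ for each $m\ge3$. Under these alternatives,
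\[
W_n\vertk W+\sum_{m\ge3}\mu_mg_mf_m .
\]
\end{theo}

{\sc Proof.} Under normal errors, the log-likelihood ratio is $\Lambda_n-\BE g^2(N)/2+o_\PP(1)$, where $\Lambda_n=n^{-1/2}\sum_kg(\eps_k)$. Repeat the proof of Theorem \ref{null}, applying Lemma \ref{clt} to the matrix obtained by stacking $A$ and the identity. This shows that $(W_n,\Lambda_n)$ has a Gaussian limit. By Mehler's formula, $\Cov(G_n(\He_m),\Lambda_n)=\mu_{n,m}g_m$, and $|\mu_{n,m}|\le1$ for $m\ge3$. Le Cam's third lemma completes the proof.

\vskip.5cm

For regular designs, $\mu_m=(1-\gamma)^{m/2}$. If $c(t)$ is the one-sample shift of the moment generating function process found in \cite{hk}, the shift thus becomes
\[
\e^{\gamma t^2/2}\,c\big(\sqrt{1-\gamma}\,t\big).
\]
So the regressors leave the null limit unchanged, but they damp the $m$th Hermite component of the alternative by the factor $(1-\gamma)^{m/2}$.

\begin{coro}
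Let the designs be regular and $\beta>2$. If the errors satisfy {\rm (B)} and are not normal, then $T_{n,\beta}\to\infty$ in probability. Hence the test is consistent against such errors.
\end{coro}

{\sc Proof.} By Theorem \ref{regular}, $\widehat F_n$ converges uniformly in probability to the distribution function of $R$. The characteristic function of $R$ shows that $R$ is not normal. If the assertion failed, there would be outcomes along a subsequence for which this convergence holds and $T_{n,\beta}$ stays bounded. Along a further subsequence, $M_n(t)\to\e^{t^2/2}$ almost everywhere, and by convexity everywhere. The continuity theorem for moment generating functions would give $\widehat F_n\to\Phi$, a contradiction.

\section{The proofs of Lemma \ref{smooth} and Theorem \ref{ineq}}\label{secineq}
{\sc Proof of Lemma \ref{smooth}.} The rows and columns of $B$ have norm at most $K_0$. So $\BE|V_j|^8\le C$ by Rosenthal's inequality. Let $G=\sum_jg_j(V_j)$, write $\partial_k$ for differentiation with respect to $\zeta_k$, and let a superscript $k$ indicate that $\zeta_k$ is replaced by $0$. On the segment from $0$ to $\zeta_k$, the norm of $\partial_k^2G$ is at most
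\[
M_k=C\sum_jb_{jk}^2w_j\big(1+|V_j|^2+|\zeta_k|^2\big).
\]
Therefore
\[
|G-G^k|\le|\zeta_k|\,|(\partial_kG)^k|+|\zeta_k|^2M_k,\qquad |(\partial_kG)^k|\le|\partial_kG|+|\zeta_k|M_k .
\]
Since $\zeta_k$ and $(\partial_kG)^k$ are independent, the Efron--Stein inequality (see \cite{blm}) gives
\[
\BV(G)\le\sum_k\BE(G-G^k)^2\le C\sum_k\BE|\partial_kG|^2+C\sum_k\big\|(1+|\zeta_k|^2)M_k\big\|_2^2 .
\]
The first sum on the right is at most $K_0^2\sum_j\BE|\nabla g_j(V_j)|^2\le C\sum_jw_j^2$. By the inequalities of Minkowski and H\"older, the second is at most $C\sum_k(\sum_jb_{jk}^2w_j)^2\le C\sum_jw_j^2$.

\vskip.5cm

For Theorem \ref{ineq}, we let each residual be smoothed by its own error. With $U_j$ and $q_j$ as in the proof of Theorem \ref{main}, write
\[
f_j(R_j)=F_j(U_j)+\xi_j,\qquad F_j(u)=\int f_j(y)q_j(y-u)\,\dd y .
\]
Then $F_j(U_j)$ is the conditional expectation of $f_j(R_j)$ given all errors except $\eps_j$. From (\ref{dens}) we obtain
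\begin{equation}\label{fbound}
|F_j^{(r)}(u)|\le C\|f_j\|_{\nu,1}(1+u^2)\quad(r\le2),\qquad \|\xi_j\|_m\le C\|f_j\|_{\nu,m}\quad(m=2,4).
\end{equation}
Lemma \ref{smooth}, applied to $A$ with its diagonal removed, yields
\begin{equation}\label{smoothpart}
\BV\Big(\sum_jF_j(U_j)\Big)\le C\sum_j\|f_j\|_{\nu,1}^2 .
\end{equation}

The centred variables $\xi_j$ are not smooth, and changing one error may change many of them by a large amount. Nevertheless they are almost orthogonal. The cancellation used below is related to the double centring in \cite{chen}, but we take the derivatives on the error density instead of assuming stability.

Call a set $J$ of indices {\em separated} if $|a_{lk}|\le\sqrt\delta/8$ for all distinct $l,k\in J$.

\begin{lemm}\label{product}
Let $J$ be separated with $m\in\{2,4\}$ elements, and let $f_j\in L^m(\nu)$ for $j\in J$. Then
\[
\Big|\BE\prod_{j\in J}\xi_j\Big|\le C\,\Pi_J\prod_{j\in J}\|f_j\|_{\nu,1},\qquad\textrm{where}\quad \Pi_J=\prod_{k\in J}\ \sum_{l\in J\setminus\{k\}}|a_{lk}| .
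\]
\end{lemm}

{\sc Proof.} By (\ref{fbound}), we may assume that $f_j\in C_c^\infty$. Put $P(y)=\prod_{j\in J}f_j(y_j)$. Let $\eps_k'$, $k\in J$, be independent copies of the errors. For $T\subseteq J$, let $\eps_k^T=\eps_k'$ if $k\in T$, and $\eps_k^T=\eps_k$ otherwise. For $\theta\in[0,1]^J$, define
\[
y_j^T(\theta)=\sum_{k\notin J}a_{jk}\eps_k+a_{jj}\eps_j+\sum_{k\in J\setminus\{j\}}\theta_ka_{jk}\eps_k^T,\qquad
\Psi(\theta)=\sum_{T\subseteq J}(-1)^{|T|}\,\BE P(y^T(\theta)).
\]
Write $F_j(U_j)$ as the average of $f_j(U_j+a_{jj}\eps_j')$ over $\eps_j'$, expand the product of the $\xi_j$, and interchange $\eps_k$ and $\eps_k'$ for $k\in T$. This shows that $\BE\prod_j\xi_j=\Psi(1,\ldots,1)$.

If $\theta_k=0$, then $y^T(\theta)$ does not depend on whether $k\in T$, and so $\Psi(\theta)=0$. Hence $\Psi(1,\ldots,1)$ is the integral of the mixed derivative of $\Psi$ over the cube:
\begin{equation}\label{mixed}
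\BE\prod_{j\in J}\xi_j=\sum_{T\subseteq J}(-1)^{|T|}\int_{[0,1]^J}\BE\Big[({\cal L}P)(y^T(\theta))\prod_{k\in J}\eps_k^T\Big]\dd\theta,
\end{equation}
where ${\cal L}=\prod_{k\in J}\big(\sum_{l\in J\setminus\{k\}}a_{lk}\,\partial/\partial y_l\big)$. The absolute values of the coefficients of ${\cal L}$ add up to at most $\Pi_J$.

Fix $T$ and $\theta$, and condition on all variables except $x=(\eps_k)_{k\in J}$. Then $y^T(\theta)=c+Ex$ for a vector $c$ and a matrix $E$. The diagonal entries of $E$ lie in $[\sqrt\delta,1]$, and its other entries have modulus at most $\sqrt\delta/8$. So $\|E\|$ and $\|E^{-1}\|$ are bounded. The conditional expectation equals
\[
\prod_{k\in T}\eps_k'\ \int({\cal L}P)(c+Ex)\,\omega(x)\,\dd x,\qquad \omega(x)=\prod_{k\in J\setminus T}x_k\prod_{k\in J}q(x_k).
\]
Substitute $y=c+Ex$ and integrate by parts $m$ times. By (B), the partial derivatives of $\omega$ of order $m$ are bounded in modulus by
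\[
C(1+|x|)^{-8}\le C(1+|c|)^8(1+|y|)^{-8}\le C(1+|c|)^8\prod_{j\in J}(1+y_j^2)^{-1}.
\]
Thus the conditional expectation has modulus at most
\[
C\,\Pi_J\prod_{j\in J}\|f_j\|_{\nu,1}\cdot(1+|c|)^8\prod_{k\in T}|\eps_k'| .
\]
Since $\BE|\eps_1|^9<\infty$ and the rows of $A$ have norm one, the random factor has bounded expectation. Inserting this into (\ref{mixed}) proves the lemma.

\vskip.5cm

{\sc Proof of Theorem \ref{ineq}.} Join two distinct indices $l,k$ by an edge if $\max(|a_{lk}|,|a_{kl}|)>\sqrt\delta/8$. By (\ref{props}), this graph has bounded degree. Greedy colouring divides $\{1,\ldots,n\}$ into at most $C$ separated sets. In view of (\ref{smoothpart}), it suffices to bound the sum of the $\xi_j$ over one such set ${\cal C}$. Put $s_r=\sum_{j\in{\cal C}}\xi_j^r$.

a) By (\ref{fbound}), Lemma \ref{product} and (\ref{props}),
\[
\BE s_1^2\le C\sum_j\|f_j\|_{\nu,2}^2+C\sum_{j\ne l}|a_{jl}a_{lj}|\,\|f_j\|_{\nu,1}\|f_l\|_{\nu,1}\le C\sum_j\|f_j\|_{\nu,2}^2 .
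\]

b) Let each $f_j$ be the indicator function of $I$. By (\ref{smoothpart}), the smooth part has variance at most $Cn\nu(I)^2$. By Markov's inequality, it is therefore enough to prove that
\begin{equation}\label{fourth}
\BE s_1^4\le C\big(n^2\nu(I)^2+n\nu(I)\big).
\end{equation}
Let $\Sigma$ be the sum of $\xi_{j_1}\xi_{j_2}\xi_{j_3}\xi_{j_4}$ over all ordered quadruples of distinct indices in ${\cal C}$. Newton's identity reads
\[
s_1^4=\Sigma+6s_1^2s_2-3s_2^2-8s_1s_3+6s_4 .
\]
Since $|s_3|\le s_2^{3/2}$ and $s_4\le s_2^2$, Young's inequality gives $s_1^4\le2\Sigma+Cs_2^2$.

We have $\xi_j^2\le\one\{R_j\in I\}+F_j(U_j)$. Hence part a) and (\ref{fbound}) yield $\|s_2\|_2\le C(n\nu(I)+\sqrt{n\nu(I)})$. By Lemma \ref{product},
\[
\BE\Sigma\le C\nu(I)^4\sum_\pi\ \sum_{j_1,\ldots,j_4=1}^n\ \prod_{k=1}^4|a_{j_{\pi(k)}j_k}|,
\]
where $\pi$ runs through the maps of $\{1,2,3,4\}$ into itself without fixed points. If $k$ is not in the range of $\pi$, summing over $j_k$ costs at most a factor $\sqrt n$, and $k$ can be deleted. Repeating this step leaves a union of cycles. A cycle of length $r\ge2$ contributes the trace of the $r$th power of the matrix $(|a_{jk}|)$, which is at most $(\sum_{j,k}a_{jk}^2)^{r/2}=n^{r/2}$. So each $\pi$ contributes at most $n^2$, and (\ref{fourth}) follows.

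\section{The proof of Lemma \ref{clt}}\label{secnormal}
As a function of the errors, $G$ satisfies $|\nabla G|\le C$ and $\|\nabla^2G\|\le Cn^{-1/2}$. Taylor's theorem in the variable $\eps_k$ at $0$ gives $c_k:=\BE[G\eps_k]=\BE\partial_kG+O(n^{-1/2})$, which is (\ref{coef}). Put $L=L(G)$, $G_0=G-L$ and $v=\BV(G_0)$. By Lemma \ref{smooth} and Bessel's inequality, $\sum_kc_k^2\le\BV(G)\le C$.

We may write $\eps_k=u(N_k)$, where ${\bf N}=(N_1,\ldots,N_n)$ is standard normal. Suppose first that $u$ is smooth with bounded $u'$ and $u''$, and allow constants to depend on $u$. We adapt the second order Poincar\'e method of \cite{chatterjee}.

Each $\partial_kG$ is a Lipschitz function of ${\bf N}$ with constant $Cn^{-1/2}$. By Gaussian concentration (see \cite{blm}) and (\ref{coef}), the variable $M=\max_k|\partial_kG-c_k|$ satisfies $\BE M^2\le C\log n/n$. Let ${\cal D}$ denote differentiation with respect to ${\bf N}$. The chain rule gives
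\[
|{\cal D}G_0|+|{\cal D}L|\le C,\qquad \max_k|{\cal D}_kG_0|\le CM,\qquad \|{\cal D}^2G_0\|\le C(n^{-1/2}+M),
\]
and ${\cal D}^2L$ is diagonal with entries $c_ku''(N_k)$.

Let ${\bf N}_t=t{\bf N}+\sqrt{1-t^2}\,{\bf N}'$, where ${\bf N}'$ is an independent copy of ${\bf N}$. For a smooth Lipschitz function $F$, the Gaussian covariance formula states that
\[
\BE[FG_0]=\int_0^1\BE\,\Theta_F(t)\,\dd t,\qquad \Theta_F(t)=\big\langle{\cal D}F({\bf N}),{\cal D}G_0({\bf N}_t)\big\rangle .
\]
For $F=G_0$ and $F=L$, the Gaussian Poincar\'e inequality and the above bounds yield
\[
\BV(\Theta_F(t))\le2\BE|{\cal D}^2F({\bf N})\,{\cal D}G_0({\bf N}_t)|^2+2\BE|{\cal D}^2G_0({\bf N}_t)\,{\cal D}F({\bf N})|^2\le C\,\frac{\log n}n .
\]
Put $\kappa(s)=\BE\e^{\ii sG_0+\ii L}$ for $0\le s\le1$. Since $\BE G_0^2=v$ and $\BE[LG_0]=0$, it follows that
\[
\kappa'(s)=-\int_0^1\BE\Big[\e^{\ii sG_0+\ii L}\big(s\Theta_{G_0}(t)+\Theta_L(t)\big)\Big]\dd t=-sv\kappa(s)+o(1)
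\]
uniformly in $s$. Hence $\kappa(1)=\e^{-v/2}\kappa(0)+o(1)$, that is, $\Delta(G)\to0$.

For general $u$ and $\eta\in(0,1)$, choose $u_*$ of the special kind just treated such that $\eps_k^*=u_*(N_k)$ has mean $0$, variance $1$ and $\|\eps_k-\eps_k^*\|_8\le\eta$. Define $G^*$ as $G$, but with the errors $\eps_k^*$. Apply Lemma \ref{smooth} to
\[
\zeta_k=\big(\eps_k,(\eps_k-\eps_k^*)/\eta\big),\qquad g_j(v_1,v_2)=f_j(v_1)-f_j(v_1-\eta v_2),\qquad w_j=C\eta .
\]
This gives $\|G-G^*\|_2\le C\eta$, where $C$ does not depend on $u_*$. The isometries $c\mapsto\sum_kc_k\eps_k$ and $c\mapsto\sum_kc_k\eps_k^*$ differ by at most $\eta$ in norm. So the orthogonal projections onto their ranges differ by at most $2\eta$. As in (\ref{cont}), $\Delta(G)$ differs from the corresponding quantity for the errors $\eps_k^*$ by at most $C\eta$. Letting $n\to\infty$ and then $\eta\to0$ completes the proof.

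\section{The proof of (\ref{varlim})}\label{seccov}
Both sides of (\ref{varlim}) are continuous under the approximations used for (\ref{approx}). It thus suffices to treat $f\in C_c^\infty$. By Fourier inversion, Lemma \ref{smooth} and dominated convergence, we need only show that, for fixed $s$ and $t$, the bilinear covariance
\[
\frac1n\sum_{j,l=1}^n\Cov\big(\e^{\ii sR_j},\e^{\ii tR_l}\big)
\]
converges to the bilinear form of $V$ at the pair $(\e^{\ii sy},\e^{\ii ty})$. The terms with $j=l$ contribute $\Cov(\e^{\ii sR},\e^{\ii tR})$ in the limit.

Let $B$ be $A$ with its diagonal replaced by zeros. By regularity we have, uniformly in the indices, $a_{jj}\to\alpha$ and $b_{jl}\to0$, and the row and column sums of $(b_{jl}^2)$ tend to $\gamma$. For $j\ne l$, the identity $(AA^\top)_{jl}=b_{jl}/a_{ll}$ shows that
\[
b_{lj}=(1+o(1))b_{jl},\qquad (BB^\top)_{jl}=(\lambda+o(1))b_{jl}.
\]
Finally, (\ref{colsum}) gives $|B^\top\one+\alpha\one|=o(\sqrt n)$.

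Let $\phi$ be the characteristic function of $\eps_1$, let $\psi=\log\phi$ near $0$, and let $\kappa_3,\kappa_4$ be the third and fourth cumulants of $\eps_1$. Put $\chi_j(s)=\prod_k\phi(sb_{jk})$, which tends to $\e^{-\gamma s^2/2}$ uniformly in $j$. For $j\ne l$ and large $n$,
\begin{align}
\Cov\big(\e^{\ii sR_j},\e^{\ii tR_l}\big)=\chi_j(s)\chi_l(t)\bigg(&\frac{\phi(sa_{jj}+tb_{lj})}{\phi(tb_{lj})}\,\frac{\phi(ta_{ll}+sb_{jl})}{\phi(sb_{jl})}\,\e^{E_{jl}}\nonumber\\
&-\phi(sa_{jj})\phi(ta_{ll})\bigg),\label{pair}
\end{align}
where $E_{jl}=\sum_k\big(\psi(sb_{jk}+tb_{lk})-\psi(sb_{jk})-\psi(tb_{lk})\big)$.

Put $\psi_1(x)=\psi'(x)+x=(-\ii\kappa_3/2+o(1))x^2$. As $x,y\to0$,
\[
\psi(x+y)-\psi(x)-\psi(y)=-xy+y\psi_1(x)+x\psi_1(y)+(\kappa_4/4+o(1))x^2y^2 .
\]
With $Q_s=(\psi_1(sb_{jk}))$, we obtain $E_{jl}=-st(BB^\top)_{jl}+E_{jl}'$, where
\[
E_{jl}'=t(Q_sB^\top)_{jl}+s(BQ_t^\top)_{jl}+\Big(\frac{\kappa_4s^2t^2}4+o(1)\Big)\sum_kb_{jk}^2b_{lk}^2 .
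\]
The matrices $Q_s$, $Q_t$ and $(b_{jk}^2)$ have bounded absolute row and column sums, and Hilbert--Schmidt norm $o(\sqrt n)$. Hence $(E_{jl}')$ has bounded operator norm, Hilbert--Schmidt norm $o(\sqrt n)$, and entries that tend to $0$ uniformly. The above relations for $B$ give
\[
\frac1n\sum_{j\ne l}b_{jl}\to-\alpha,\qquad \frac1n\sum_{j\ne l}b_{jl}^2\to\gamma,
\]
\[
\frac1n\sum_{j\ne l}E_{jl}\to\overline E:=-(\alpha^2-\gamma)st+\frac{\ii\alpha\gamma\kappa_3}2\,st(s+t)+\frac{\gamma^2\kappa_4}4\,s^2t^2 .
\]

Now expand (\ref{pair}) to second order in $b_{jl}$, $b_{lj}$ and $E_{jl}$, and sum over $j\ne l$. The remainders add up to $o(n)$. Each linear term has the form $\sum_{j\ne l}x_jM_{jl}y_l$, where $\|M\|$ is bounded and $x_j$, $y_l$ converge uniformly. So $x_j$ and $y_l$ may be replaced by their limits, with an error $o(n)$. The quadratic terms have absolute sum $O(n)$, and in them $E_{jl}$ may be replaced by $-st\lambda b_{jl}$. Write $u_r=\phi^{(r)}(\alpha s)$ and $v_r=\phi^{(r)}(\alpha t)$. The sum of (\ref{pair}) over $j\ne l$, divided by $n$, then converges to $\e^{-\gamma(s^2+t^2)/2}$ times
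\begin{align*}
&-(\alpha+\gamma\lambda st)(tu_1v_0+su_0v_1)+\gamma st\,u_1v_1\\
&+\frac\gamma2\big(t^2(u_2+u_0)v_0+s^2(v_2+v_0)u_0\big)+u_0v_0\Big(\overline E+\frac{\gamma\lambda^2s^2t^2}2\Big).
\end{align*}

On the other hand, for $f(y)=\e^{\ii sy}$ we have
\[
(m_1,m_2,m_*)=\e^{-\gamma s^2/2}\,(\ii su_0,\,-s^2u_0,\,su_1),
\]
\[
\Cov(f(R),\eps_1)=-\ii u_1\e^{-\gamma s^2/2},\qquad \Cov(f(R),\eps_1^2)=-(u_2+u_0)\e^{-\gamma s^2/2}.
\]
Insert these values, together with $\BE\eps_1^3=\kappa_3$ and $\BV(\eps_1^2)=\kappa_4+2$, into the bilinear form of (\ref{vform}). The result is $\Cov(\e^{\ii sR},\e^{\ii tR})$ plus the limit just computed. This proves (\ref{varlim}).

\section{Remarks and open problems}\label{secrem}
\subsection{Remark (Non-Gaussian limits)}
Theorem \ref{main} c) fails without its extra condition, for every non-normal law that satisfies (B). Let $n=2m$ with $m$ even. Give the first $m$ observations the single regressor $(1,0,\ldots,0)^\top+m^{-1/2}(1,\ldots,1)^\top$, and arrange the other $m$ observations in pairs, each pair having its own mean. Then (A) holds, and $a_{j1}\sim-1/(2\sqrt m)$ for $2\le j\le m$. Moreover, $\overline q_n\to(q+\widetilde q\,)/2$, where $\widetilde q$ is the density of $(\eps_1-\eps_2)/\sqrt2$. By (\ref{coef}) and (\ref{approx}),
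\[
\BE[Z_n(x)\eps_1]\to\frac{q(x)-\widetilde q(x)}{4\sqrt2}.
\]
If $q=\widetilde q$, iteration and the central limit theorem show that $q$ is normal. Otherwise there is an $x$ for which each limit law of $Z_n(x)$ has a nonzero multiple of $\eps_1$ as a convolution factor. By Cram\'er's decomposition theorem, such a law is not normal.

\subsection{Remark (Other linear fits)}
The proofs of Theorem \ref{ineq} and of parts a) and b) of Theorem \ref{main} use the matrix $A$ only through (\ref{props}). They therefore apply to the noise part of the residuals of any linear smoother whose normalized residual matrix has these properties. Since the functions in Theorem \ref{ineq} a) may depend on $j$, that inequality also allows bounded deterministic shifts of the residuals.

\subsection{Remark (Two open problems)}
Condition (B) excludes the Laplace, exponential and uniform laws. For regular designs with $\gamma>0$, each residual is also smoothed by the other errors. We therefore expect Theorem \ref{regular} to hold in that case for every error density with enough moments, but we have no proof.

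Our arguments also use the linearity of least squares. It remains open whether Theorem \ref{main} has an analogue for the M-estimators considered in \cite{portnoy} and \cite{mammen} when $p$ is proportional to $n$.

\begin{thebibliography}{99}
\bibitem{bai} Bai, Z., Pan, G. and Yin, Y. (2018). A central limit theorem for sums of functions of residuals in a high-dimensional regression model with an application to variance homoscedasticity test. {\em TEST} 27, 896--920.
\bibitem{bardet} Bardet, J.-M. and Surgailis, D. (2013). Moment bounds and central limit theorems for Gaussian subordinated arrays. {\em J. Multivariate Anal.} 114, 457--473.
\bibitem{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). {\em Concentration Inequalities}. Oxford University Press.
\bibitem{brueck} Br\"uck, F., Reimoser, V. and Baier, F. (2025). Composite goodness-of-fit test with the Kernel Stein Discrepancy and a bootstrap for degenerate U-statistics with estimated parameters. arXiv:2510.22792.
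\bibitem{chatterjee} Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. {\em Probab. Theory Related Fields} 143, 1--40.
\bibitem{chenlock} Chen, G. and Lockhart, R.A. (2001). Weak convergence of the empirical process of residuals in linear models with many parameters. {\em Ann. Statist.} 29, 748--762.
\bibitem{chen} Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.
\bibitem{cuparic} Cupari\'c, M., Milo\v{s}evi\'c, B. and Obradovi\'c, M. (2020). Asymptotic distribution of certain degenerate V- and U-statistics with estimated parameters. arXiv:2012.11020.
\bibitem{delattre} Delattre, S. and Roquain, E. (2016). On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. {\em Bernoulli} 22, 302--324.
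\bibitem{dewet} de Wet, T. and Randles, R.H. (1987). On the effect of substituting parameter estimators in limiting $\chi^2$ U and V statistics. {\em Ann. Statist.} 15, 398--412.
\bibitem{durbin} Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. {\em Ann. Statist.} 1, 279--290.
\bibitem{ebner} Ebner, B. and Henze, N. (2020). Tests for multivariate normality -- a critical review with emphasis on weighted $L^2$-statistics. {\em TEST} 29, 845--892.
\bibitem{hj} Henze, N. and Jim\'enez-Gamero, M.D. (2019). A new class of tests for multinormality with i.i.d. and GARCH data based on the empirical moment generating function. {\em TEST} 28, 499--521.
\bibitem{hk} Henze, N. and Koch, S. (2020). On a test of normality based on the empirical moment generating function. {\em Statist. Papers} 61, 17--29.
\bibitem{kkw} Kac, M., Kiefer, J. and Wolfowitz, J. (1955). On tests of normality and other tests of goodness of fit based on distance methods. {\em Ann. Math. Statist.} 26, 189--211.
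\bibitem{loynes} Loynes, R.M. (1980). The empirical distribution function of residuals from generalised regression. {\em Ann. Statist.} 8, 285--298.
\bibitem{mammen} Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. {\em Ann. Statist.} 24, 307--335.
\bibitem{meester} Meester, S.G. and Lockhart, R.A. (1988). Testing for normal errors in designs with many blocks. {\em Biometrika} 75, 569--575.
\bibitem{pierce} Pierce, D.A. and Kopecky, K.J. (1979). Testing goodness of fit for the distribution of errors in regression models. {\em Biometrika} 66, 1--5.
\bibitem{portnoy} Portnoy, S. (1986). Asymptotic behavior of the empiric distribution of M-estimated residuals from a regression model with many parameters. {\em Ann. Statist.} 14, 1152--1170.
\bibitem{vdvw} van der Vaart, A.W. and Wellner, J.A. (2007). Empirical processes indexed by estimated functions. {\em IMS Lecture Notes Monogr. Ser.} 55, 234--252.
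\bibitem{zghoul} Zghoul, A.A. (2010). A goodness of fit test for normality based on the empirical moment generating function. {\em Comm. Statist. Simulation Comput.} 39, 1292--1304.
\end{thebibliography}

\end{document}
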